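# Three Sharp Thresholds for Recovering Source Clusters in Cluster-Structured Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-structured transfer learning borrows most heavily from the sources in the target's own cluster, so the clusters must be found first. They are defined by $\ell_1$ distances between regression coefficients, which are at most $w$ within a cluster and at least $b$ between clusters. The existing recovery guarantee requires $b-w$ to exceed the estimation error of a single facility, whereas transfer is useful when $w$ is below that error. We ask how much separation is needed on this finer scale. For sparse generalized linear models with two equal clusters, and over a polynomially wide range of $w$, there are three sharp thresholds in the ratio $b/w$. Labeling the facilities better than chance becomes possible at $2$, labeling almost all of them at $3$, and labeling all of them at $4$. The optimal overlap with the true labels grows linearly above $2$ and jumps at $3$. The positive results compare averages over groups of facilities and hold where no individual distance can be estimated. The lower bounds apply to every procedure with access to the raw data.

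## 1 Introduction

A target population with little data can often be modeled better with the help of related sources. How much is gained depends on knowing which sources are close to the target. When the sources form clusters, the clusters are also of interest in themselves, as communities of facilities with similar risk profiles. It is therefore useful to know when the data determine them.

Transfer under $\ell_1$-bounded coefficient differences was developed by Li, Cai and Li (2022) for linear models and by Tian and Feng (2023) for generalized linear models (GLMs). Chakraborty and Maity (2026) study the cost of adapting to unknown differences. Yin et al. (2026) introduced Trans-GLMC, which adds a refinement within the target's cluster. They recover the clusters when between-cluster distances exceed within-cluster distances by four times the $\ell_1$ error of a single-facility estimator. Harshvardhan, Ghosh and Mazumdar (2022) analyze the same pairwise definition in Euclidean distance, also starting from local fits that are accurate relative to the gap.

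Recovery below the error of a single observation is well understood for Gaussian mixtures (Lu and Zhou, 2016; Verzelen and Arias-Castro, 2017; Ndaoud, 2022). There, however, the members of a cluster share one parameter. Constant separation thresholds are known for particular algorithms applied to noiseless points (Awasthi et al., 2015). The closest lower bounds concern tolerant testing (Canonne et al., 2022; Kania et al., 2025). They show that, well below the estimation error, a single $\ell_1$ distance cannot be determined even up to a constant factor.

We ask how much larger the between-cluster distances must be than the within-cluster distances when both are too small to estimate. Any ratio above $1$ identifies the partition in the population, while tolerant testing suggests that no constant ratio will suffice in a sample. We show that the answer is $2$ for weak recovery, $3$ for almost exact recovery and $4$ for exact recovery. We also give a finite-sample guarantee for any number of clusters. Its noise term can be smaller than that of Yin et al. (2026) by a factor of order $\sqrt s$, where $s$ is the sparsity.

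Section 2 gives a motivating example. Section 3 sets up the problem and describes the procedure. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplement.

## 2 Motivating Example: A Target That Cannot Be Placed

### 2.1 The scale on which transfer helps

Suppose each facility has $n$ observations and an $s$-sparse coefficient vector in $\mathbb R^p$. A single facility estimates its coefficients with $\ell_1$ error of order
$$r=s\sqrt{\log p/n}.$$
If the target's cluster has diameter $w$, the squared error bound for Trans-GLMC contains a term of order $\min\{w\sqrt{\log p/n},\,w^2\}$ (Yin et al., 2026, Theorem 4.1). This improves on the target-only rate $s\log p/n$ only if $w\ll r$. Their recovery guarantee (Theorem 4.2) needs a gap of order $r$, and so, in this range, a diverging ratio of distances.

### 2.2 Two well-separated configurations

Give $K$ facilities labels $\sigma_k=\pm1$, half of each sign. Facility 1 is the target, and $\sigma_2=-\sigma_1$. For $j\le s$, let $B_j^+$ and $B_j^-$ be Bernoulli variables with a small mean $\delta$. Let $e_{kj}$ be random signs for $k\ge3$, and put $e_{1j}=e_{2j}=1$. All these variables are independent. Take coefficients proportional to
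$$Z_{kj}=\sigma_k\bigl(1-e_{kj}B_j^{\sigma_k}/\delta\bigr).\tag{1}$$
Within a cluster, $\mathbb E|Z_{kj}-Z_{lj}|=1$. Between clusters, the cases in which at most one of $B_j^\pm$ is nonzero give
$$\mathbb E|Z_{kj}-Z_{lj}|\ge2(1-\delta)^2+2\delta(1-\delta)(1/\delta-2)\ge4-10\delta.\tag{2}$$
The clusters are thus separated by almost four times their diameter. Yet rows 1 and 2 have mean zero whichever way they are labeled. We will show that a perturbation of negligible $\ell_1$ size hides everything except the means. The target then cannot be placed, even if the labels of facilities $3,\dots,K$ are known.

## 3 Cluster Detection for GLMs

### 3.1 Notation and problem setup

We write $\|\cdot\|$ for the Euclidean norm, and $a_n\ll b_n$ if $a_n/b_n\to0$. There are $K$ facilities including the target, with $2\le K\le p$. Facility $k$ has $n$ independent observations $(x,y)$. Given $x$, the outcome has density
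$$\exp\{y\,x^\top\beta^{(k)}-\psi(x^\top\beta^{(k)})\}$$
with respect to a fixed base measure. Facilities are independent.

A partition is *$(w,b)$-separated* if $\|\beta^{(k)}-\beta^{(l)}\|_1$ is at most $w$ within every cluster and at least $b$ between clusters. A nonempty set $A$ of facilities is a *coalition*, and $\beta^A=|A|^{-1}\sum_{k\in A}\beta^{(k)}$ is its average. Define
$$\mathcal V=\{v\in\{0,\pm1\}^p:\|v\|_0\le2s\},\qquad\|z\|_*=\max_{v\in\mathcal V}v^\top z.$$
This norm is at most $\|z\|_1$, with equality for $2s$-sparse $z$. For a sufficiently large constant $C_0$, put
$$\varepsilon(m)=C_0\Bigl(\frac r{\sqrt m}+\sqrt{\frac{s\log K}n}+r^2\Bigr),\qquad\varepsilon=\varepsilon(K).$$
The function $\varepsilon(m)$ decreases in $m$, and $m\,\varepsilon(m)\le K\varepsilon$ for $m\le K$.

### 3.2 Coalition linkage

The conventional approach compares Lasso fits two facilities at a time. We instead compare averages of debiased fits, so that noise cancels within coalitions. The number of clusters $G\ge2$ is given.

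**Step 1.** (Local summaries.) Each facility computes two debiased estimates $\tilde\beta^{(k)}$ and $\check\beta^{(k)}$, as described in Section S.1.

**Step 2.** (Linkage.) Choose a partition into nonempty groups $\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_G$ that minimizes
$$\max_g\ \max_{A,A'\subseteq\hat{\mathcal C}_g}\bigl\{\|\tilde\beta^A-\tilde\beta^{A'}\|_*-\varepsilon(|A|)-\varepsilon(|A'|)\bigr\}.\tag{3}$$

**Step 3.** (Reassignment.) Let $m_g=\tilde\beta^{\hat{\mathcal C}_g}$. Choose $v_{gh}=-v_{hg}\in\mathcal V$ with $v_{gh}^\top(m_g-m_h)=\|m_g-m_h\|_*$. Assign facility $k$ to the group $g$ for which
$$v_{gh}^\top\{\check\beta^{(k)}-(m_g+m_h)/2\}>0\quad\text{for all }h\ne g.$$
At most one such $g$ exists. If there is none, assign $k$ arbitrarily.

The procedure uses neither $w$ nor $b$. Step 3 follows the refinement steps familiar from Gaussian mixtures.

## 4 Theoretical Results

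### 4.1 Assumptions

Fix $\kappa\ge1$. Unless stated otherwise, constants depend only on $\kappa$ and $\psi$.

**Assumption 4.1 (Cumulant).** The function $\psi$ is finite on $\mathbb R$, and $0<\psi''\le\kappa$.

**Assumption 4.2 (Covariates).** At every facility, $\|x\|_\infty\le\kappa$, each $a^\top x$ is centered and $\kappa\|a\|^2$-sub-Gaussian, and $\mathbb E\,xx^\top\succeq\kappa^{-1}I$.

**Assumption 4.3 (Coefficients).** Every $\beta^{(k)}$ lies in $\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_1\le\kappa\}$.

These assumptions cover linear and logistic regression. The covariate laws may differ across facilities. Our procedures do not need to know them, and the lower bounds hold for every choice of them.

### 4.2 Finite-sample recovery

**Theorem 4.1 (Recovery by coalition linkage).** Suppose Assumptions 4.1–4.3 hold and $r$ is below a sufficiently small constant. Let the true partition be $(w,b)$-separated, with $G$ clusters of at least $\alpha K$ facilities each. With probability at least $1-1/K$, the following hold.

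1. If $b\ge3w+8G^2\varepsilon/\alpha$, Step 2 misclassifies at most a fraction $4G^2\varepsilon/(b-3w)$ of the facilities.
2. If $b\ge4w+25G^2\varepsilon/\alpha$, Step 3 recovers the partition exactly.

The condition of Yin et al. (2026) has the form $b>w+Cr$. Theorem 4.1 replaces $r$ by $\varepsilon$, which is $O(r/\sqrt s)$ when $K\gtrsim s$ and $n\gtrsim s^3\log p$. In exchange, the coefficient of $w$ rises from 1 to 3 or 4. The next theorem shows that neither coefficient can be lowered.

### 4.3 Sharp thresholds

Let $K$ be even. Let $\Theta(w,b)$ consist of the pairs $(\beta,\sigma)\in\mathcal B^K\times\{\pm1\}^K$ for which $\sum_k\sigma_k=0$ and $\sigma$ defines a $(w,b)$-separated partition. The *overlap* of two labelings is $\operatorname{ov}(\hat\sigma,\sigma)=|\hat\sigma^\top\sigma|/K$, so the misclassified fraction is $(1-\operatorname{ov})/2$. Define
$$\mathrm{Ov}=\sup_{\hat\sigma}\inf_{\Theta(w,b)}\mathbb E\operatorname{ov}(\hat\sigma,\sigma),\qquad \mathrm{Ex}=\sup_{\hat\sigma}\inf_{\Theta(w,b)}\mathbb P(\hat\sigma=\pm\sigma).$$
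The suprema range over all procedures, including randomized ones.

**Theorem 4.2 (Three thresholds).** Suppose Assumptions 4.1–4.3 hold, $b=\rho w$ for a fixed $\rho>1$, and
$$\frac r{\sqrt K}+\sqrt{\frac{s\log K}n}+r^2\ \ll\ w\ \ll\ \frac s{\sqrt{n\log(Ks)}}.\tag{4}$$

1. *(No recovery.)* If $\rho\le2$, then $\mathrm{Ov}\to0$.
2. *(Partial recovery.)* If $2<\rho<3$, then
$$\frac{\rho-2}{120}\le\liminf\mathrm{Ov}\le\limsup\mathrm{Ov}\le\min\Bigl\{2(\rho-2),\frac12\Bigr\}.$$
3. *(Almost exact recovery.)* If $3<\rho<4$, then $\mathrm{Ov}\to1$ and $\limsup\mathrm{Ex}\le1/2$.
4. *(Exact recovery.)* If $\rho>4$, then $\mathrm{Ex}\to1$.

The three constants have a common origin. Coalition averages are at most $w$ apart within a cluster and at least $b-2w$ apart across clusters. The cluster averages must therefore differ once $b-2w>0$. Coalitions from different clusters are the farther apart once $b-2w>w$. Every facility is nearest to its own cluster average once $b-2w>2w$. The lower bounds show that these crude triangle inequalities lose nothing. Sufficiency of the first condition needs a separate argument, because incorrect partitions also have distinct averages.

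The range (4) is nonempty whenever $K,s\gg\log^2p$ and $n\gg s^2\log^3p$. For $K=s$, $n=s^3$ and $p=s^4$, it is $s^{-1}\log s\ll w\ll(s\log s)^{-1/2}$. Its upper end is sharp up to a factor $O(\log p)$, since for $w\gg r$ the plug-in distances of Yin et al. (2026) work for every $\rho>1$.

The lower end is sharp for exact recovery when its middle term dominates. To see this, place the clusters at $0$ and at a vector with $s$ entries equal to $b/s$. Exchanging the target with a member of the other cluster gives $K/2$ labelings whose Kullback–Leibler divergences are $O(nb^2/s)$. For $K\to\infty$, Fano's inequality then rules out exact recovery if $b\ll\sqrt{s\log K/n}$.

## 5 Discussion

Clusters can be recovered far below the estimation error of a single facility, but population-level separation is not enough for this. At a ratio of 1.99, every method can be reduced to guessing. At 2.99, every method can be made to misclassify a quarter of the facilities, while at 3.01 the error can be made to vanish. These limits concern the interpretation of estimated communities. All distances in the hard instances are $O(w)$, so a misplaced target need not suffer a worse estimation rate.

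Several questions remain. We have not determined the behavior at $\rho=3$ or $\rho=4$, the exact overlap for $2<\rho<3$, or the thresholds in the logarithmic range between (4) and $r$. Our procedures use exhaustive search, and we make no claim about polynomial-time methods. Theorem 4.2 is asymptotic in $K$ and does not assess any particular empirical clustering.

# Supplementary Materials

## S.1 Algorithmic Details

The summaries are sample-split versions of the debiased estimators of Javanmard and Montanari (2014) and van de Geer et al. (2014). Each facility forms three folds of size $n'=\lfloor n/3\rfloor$. Let $\hat\beta$ maximize the likelihood of the first fold over $\mathcal B$. With $(X,y)$ the second fold, put $\hat H=X^\top\operatorname{diag}\{\psi''(X\hat\beta)\}X/n'$. Using only $X$ and $\hat\beta$, choose a matrix $\Omega$ such that
$$\max_{i,j}|(\Omega\hat H-I)_{ij}|\le C_1\sqrt{\log p/n},\qquad\max_{v\in\mathcal V}\|X\Omega^\top v\|^2\le C_1ns,\tag{S.1}$$
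where $C_1$ is a large constant. Take $\Omega=0$ if no such matrix exists. Set
$$\tilde\beta=\hat\beta+\Omega X^\top\{y-\psi'(X\hat\beta)\}/n'.$$
The same correction of $\hat\beta$ on the third fold gives $\check\beta$.

## S.2 Lemmas

**Lemma S.1 (Accuracy of coalition averages).** If $r$ is below a small constant, the following hold with probability at least $1-1/K$.

(a) $\|\tilde\beta^A-\beta^A\|_*\le\varepsilon(|A|)$ for every coalition $A$.

(b) $|v_{gh}^\top(\check\beta^{(k)}-\beta^{(k)})|\le\varepsilon$ for all $k$ and $g\ne h$.

*Proof.* *Step 1: The initial estimate.* Fix a facility. Small $r$ implies $n\ge Cs\log p$. Given $x$, the residual $y-\psi'(x^\top\beta)$ is $\kappa$-sub-Gaussian. All linear predictors lie in $[-\kappa^2,\kappa^2]$, where $\psi''\ge c$ and $|\psi'''|\le C$. The following three facts hold together with probability at least $1-p^{-4}$.

First, on every fold, $c\|z\|^2\le\|Xz\|^2/n'\le C\|z\|^2$ for all $2s$-sparse $z$. This is concentration of sub-Gaussian covariance matrices (Vershynin, 2018, Theorem 4.6.1), with a union bound over supports.

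Second, on the first fold, $\|X^\top\{y-\psi'(X\beta)\}\|_\infty/n'\le C\sqrt{\log p/n}$.

Third, (S.1) is feasible on both remaining folds. Indeed, $H=\mathbb E(\hat H\mid\hat\beta)\succeq cI$, and we may take $\Omega=H^{-1}$. Each entry of $\Omega\hat H-I$ is then an average of centered sub-Gaussian variables. Each $\|X\Omega^\top v\|^2$ is a sum of $n'$ squares of $Cs$-sub-Gaussian variables, so it exceeds $C_1ns$ with probability at most $e^{-n}$. A union bound applies because $\log|\mathcal V|\le Cs\log p$.

Write $\Delta=\hat\beta-\beta$. Comparing the likelihoods at $\hat\beta$ and $\beta$ gives $c\|\Delta\|^2\le C\sqrt{\log p/n}\,\|\Delta\|_1$. Since $\Delta$ is $2s$-sparse, $\|\Delta\|\le Cr/\sqrt s$ and $\|\Delta\|_1\le Cr$.

*Step 2: The bias.* Taylor's theorem gives
$$\tilde\beta-\beta=\xi+(I-\Omega\hat H)\Delta+\Omega X^\top R/n',\qquad\xi=\Omega X^\top\{y-\psi'(X\beta)\}/n',$$
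where $|R_i|\le C(x_i^\top\Delta)^2$. By (S.1), the second term has $\|\cdot\|_*$-norm at most $Cs\sqrt{\log p/n}\,\|\Delta\|_1\le Cr^2$. The third has norm at most $C\sqrt{s/n}\,\|X\Delta\|_\infty\|X\Delta\|\le Cr^2$.

*Step 3: The noise.* Condition on all covariates and first folds, and suppose the facts of Step 1 hold at every facility. The variables $v^\top\xi^{(k)}$ are independent, centered and $Cs/n$-sub-Gaussian. There are at most $K^m|\mathcal V|$ pairs $(A,v)$ with $|A|=m$. Hence, with probability at least $1-K^{-3}$,
$$\|\xi^A\|_*\le C\sqrt{\frac{s(s\log p+|A|\log K)}{n|A|}}\quad\text{for all }A.$$
This proves (a). The $v_{gh}$ do not depend on the third folds, so a union bound over $(g,h,k)$ proves (b) with failure probability $K^{-3}$. The total failure probability is at most $3K^{-3}\le1/K$. ∎

The lower bounds use moment matching and its duality with polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and the work on tolerant testing cited above. For the rest of this section, assume (4) and put
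$$D=\lceil4\log(Ks)\rceil,\qquad u=\sqrt{D/(18\kappa^3n)}.$$
Condition (4) gives $r^2\ll r$, $s\gg w\sqrt{nD}$ and $w^2\gg s\log K/n$. It follows that
$$r\to0,\quad K\to\infty,\quad D\ll n,\quad wD\ll su,\quad w\gg u\log K,\quad s\gg\log K.\tag{S.2}$$

**Lemma S.2 (Matching moments).** Fix all coefficients but one, and draw that one from $Q$ or from $Q'$. If these laws are supported on $[-u,u]$ and share their first $D$ moments, the two laws of the data are within $(Ks)^{-2}$ in total variation.

*Proof.* Condition on the covariates. The Laplace transform $\Lambda=e^\psi$ of the base measure is entire. For real $\theta,\omega$ with $\kappa\omega^2\le1$,
$$|\Lambda(\theta+\mathrm i\omega)|/\Lambda(\theta)=|\mathbb E_\theta e^{\mathrm i\omega y}|\ge1-\kappa\omega^2/2\ge e^{-\kappa\omega^2}.$$
As a function of the coefficient $t$, the likelihood of the facility concerned has the form
$$L_y(t)=\prod_{i=1}^n\frac{e^{y_i(\theta_i+x_it)}}{\Lambda(\theta_i+x_it)},\qquad|x_i|\le\kappa.$$
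It is therefore holomorphic on the disc $|t|\le3u$. There, integrating against the base measure, $\int|L_y(t)|\,dy\le e^{9\kappa^3nu^2}=e^{D/2}$. By Cauchy's formula, its Taylor coefficients satisfy $\int|a_m(y)|\,dy\le e^{D/2}(3u)^{-m}$. Terms with $m\le D$ cancel between the two mixtures. The total variation is thus at most $e^{D/2}\sum_{m>D}3^{-m}\le e^{-D/2}$. ∎

**Lemma S.3 (Masking).** Let $\mathcal P$ be a family of $N$ laws on $[-a,a]$, where $a\le u/(4D)$. There are $\gamma\in[0,1)$ and laws $R_P$ and $Q_\mu$ on $[-u,u]$ with the following property. If $P\in\mathcal P$ has mean $\mu$, then $(1-\gamma)P+\gamma R_P$ and $Q_\mu$ share their first $D$ moments, and
$$\gamma\int(a+|t|)\,dR_P(t)\le CNa^2D/u.$$

*Proof.* Rescale so that $u=1$. Let $f$ be a polynomial of degree at most $D$ with $|f(t)|\le1+D|t|$ on $[-1,1]$. The entire function $f(\sin(z/D))\sin(z)/z$ has exponential type at most 2 and is bounded by 2 on the real line. Any such function is bounded by $2e^{2|\operatorname{Im}z|}$ (Boas, 1954, Theorem 6.2.4). Since $|\sin(z)/z|\ge0.8$ for $|z|\le1$, taking $z=D\arcsin t$ shows that $|f|\le C$ on the complex disc $|t|\le1/(2D)$. Cauchy's estimate gives $|f''|\le CD^2$ on $[-a,a]$, so
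$$\Bigl|\int f\,dP-f(\mu)\Bigr|\le CD^2a^2.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_P$ on $[-1,1]$ with the same moments of orders $0,\dots,D$ as $P-\delta_\mu$, and with
$$\int(1+D|t|)\,d|\nu_P|\le CD^2a^2.$$
Let $\nu=\sum_P|\nu_P|$ have total mass $m$. Put
$$\gamma=\frac m{1+m},\qquad R_P=\frac{\nu-\nu_P}m,\qquad Q_\mu=\frac{\delta_\mu+\nu}{1+m},$$
with $R_P$ arbitrary if $m=0$. The moments match by construction. The final bound follows from $\gamma R_P\le2\nu$ and $a+|t|\le(1+D|t|)/D$. ∎

Now fix a finite family $\mathcal P$ of finitely supported laws, not depending on $n$. Call a random $K\times s$ matrix $Z$ an *array with mean $\mu$* if its entries can be ordered so that the conditional law of each $Z_{kj}$, given its predecessors, belongs to $\mathcal P$ and has the nonrandom mean $\mu_{kj}$. We pad its rows $Z_k$ with zeros to length $p$.

**Lemma S.4 (Only the mean is visible).** Let $\eta\asymp w/s$, and let $Z$ be an array with mean $\mu$. There are random coefficients $\beta^{(k)}\in\mathcal B$, coupled with $Z$, such that
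$$\max_k\|\beta^{(k)}-\eta Z_k\|_1=o_{\mathbb P}(w).$$
The resulting law of the data is within $1/(Ks)$ in total variation of a law that depends on $Z$ only through $\mu$.

*Proof.* Apply Lemma S.3 to $\mathcal P$ scaled by $\eta$. Here $a\asymp\eta$, so $aD/u\to0$ by (S.2). Given $Z$, treat the entries independently. Keep $\eta Z_{kj}$ with probability $1-\gamma$. Otherwise replace it by a draw from $R_P$, where $P$ is its conditional law given its predecessors in $Z$. The resulting rows are $s$-sparse with $\ell_1$ norm at most $su\le Cr$, so they eventually lie in $\mathcal B$.

Given $Z$, the changes $T_j=|\beta_j^{(k)}-\eta Z_{kj}|$ are independent, lie in $[0,2u]$, and have means uniformly $o(\eta)$. Using $\mathbb Ee^{T_j/(2u)}\le e^{\mathbb ET_j/u}$, we get for fixed $t>0$
$$\mathbb P\Bigl(\sum_jT_j>tw\Bigr)\le\exp\{-(t/2-o(1))w/u\}.$$
This is $o(1/K)$ by (S.2), which proves the first claim.

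For the second, replace the coefficients one at a time, from last to first, by independent draws from $Q_{\eta\mu_{kj}}$. At each replacement, condition on the earlier entries of $Z$ and $\beta$, and on the later entries already replaced. The current entry then has law $(1-\gamma)P+\gamma R_P$. By Lemma S.2, replacing it changes the law of the data by at most $(Ks)^{-2}$. There are $Ks$ replacements. ∎

Comparing $Z=0$ with an array of random signs shows that the data cannot tell whether all distances are $o(w)$ or all exceed a given multiple of $w$.

## S.3 Proofs

### S.3.1 Proof of Theorem 4.1

Work on the event of Lemma S.1.

*Step 1: Coalition distances.* If $A$ and $A'$ lie in the same true cluster, convexity gives $\|\beta^A-\beta^{A'}\|_*\le w$. The true partition therefore has objective (3) at most $w$, and so does the minimizer. If $A$ and $A'$ lie in different true clusters, choose $k\in A$ and $l\in A'$. Since $\beta^{(k)}-\beta^{(l)}$ is $2s$-sparse,
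$$\|\beta^A-\beta^{A'}\|_*\ge\|\beta^{(k)}-\beta^{(l)}\|_*-2w\ge b-2w.\tag{S.3}$$

*Step 2: Misclassified facilities.* Intersect $\hat{\mathcal C}_g$ with the true clusters. Let $A_g$ be a largest intersection, and call the other nonempty intersections *stray*. For a stray set $E\subseteq\hat{\mathcal C}_g$, Step 1 and Lemma S.1(a) give
$$b-2w\le\|\beta^{A_g}-\beta^E\|_*\le w+4\varepsilon(|E|).$$
Hence
$$|E|\,(b-3w)\le4K\varepsilon.\tag{S.4}$$
The stray sets contain at most $4G^2K\varepsilon/(b-3w)\le\alpha K/2$ facilities in total. Every true cluster thus contains some $A_g$. Since there are $G$ of each, it contains exactly one, and $|A_g|\ge\alpha K/2$. Under this matching only stray facilities are misclassified, which proves part 1.

*Step 3: Reassignment.* The condition of part 2 implies that of part 1, and also $w\le b-3w$. By (S.4), $|E|w\le4K\varepsilon$. Summing over the stray subsets of $\hat{\mathcal C}_g$ and using the bound on (3),
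$$\|m_g-\beta^{A_g}\|_*\le\varepsilon(|A_g|)+\sum_E\frac{|E|}{|\hat{\mathcal C}_g|}\{w+2\varepsilon(|E|)\}\le\frac{12G\varepsilon}\alpha=:\varepsilon'.$$
By (S.3), $\|m_g-m_h\|_*\ge b-2w-2\varepsilon'$. If $k$ belongs to the true cluster containing $A_g$, then $\|\beta^{(k)}-m_g\|_*\le w+\varepsilon'$. Lemma S.1(b) now gives, for every $h\ne g$,
$$v_{gh}^\top\Bigl(\check\beta^{(k)}-\frac{m_g+m_h}2\Bigr)\ge\frac{b-4w}2-2\varepsilon'-\varepsilon>0.\qquad∎$$

### S.3.2 Proof of Theorem 4.2: achievability

Theorem 4.1 gives $\mathrm{Ov}\to1$ for $\rho>3$ and $\mathrm{Ex}\to1$ for $\rho>4$. Let $\rho>2$ and $\tau=1-2/\rho$. We show that $\liminf\mathrm{Ov}\ge\tau/40$, which implies the first inequality of part 2.

We use Grothendieck's inequality with constant 2 (Krivine, 1979). For real numbers $a_{ik}$, and vectors $x_i,y_k$ in the unit ball of a real Hilbert space, it states that
$$\sum_{i,k}a_{ik}\langle x_i,y_k\rangle\le2\max_{e_i,e'_k=\pm1}\sum_{i,k}a_{ik}e_ie'_k.$$
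Its role here resembles that in the equivalence of margin and discrepancy (Linial and Shraibman, 2009).

*Step 1: The estimator.* Call $\sigma$ *admissible* if it has a *witness* $\beta$, meaning that $(\beta,\sigma)\in\Theta(w,b)$ and the inequalities of Lemma S.1(a) hold for $\beta$. The true labeling is admissible with probability at least $1-1/K$. Draw $\hat\sigma$ from a law on $\{\pm1\}^K$ that maximizes the smallest expected overlap with an admissible labeling. If none is admissible, choose $\hat\sigma$ arbitrarily. By the minimax theorem for finite games, it suffices to prove
$$\max_{\hat\sigma}\mathbb E_{\sigma\sim\pi}\operatorname{ov}(\hat\sigma,\sigma)\ge\tau/40\tag{S.5}$$
for every law $\pi$ on the admissible labelings.

*Step 2: Common cells.* Let $L=\lceil(80/\tau)^2\rceil$. Take any admissible $\sigma^1,\dots,\sigma^L$, each with a witness. Their common refinement has at most $2^L$ cells. Let $M_k^i$ be the average of witness $i$ over the cell containing $k$. Admissibility gives
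$$\frac1K\sum_k\|M_k^i-M_k^1\|_*\le\frac1K\sum_{\text{cells }A}2|A|\,\varepsilon(|A|)\le2^{L+1}\varepsilon.\tag{S.6}$$
Let $b_i\ge b$ be the smallest between-cluster distance in witness $i$. Number the witnesses so that $b_1$ is least. Every distance in witness $i$ is at most $b_i+2w\le2b_i$.

*Step 3: Clipping between the medians.* Fix $i$. Let $a^+$ and $a^-$ be coordinatewise medians of the two clusters of witness $i$, choosing zero whenever zero is a median. A nonzero median then requires more than half of the cluster to be nonzero in that coordinate, so $\|a^\pm\|_0\le2s$. Let $I_j$ be the interval with endpoints $a_j^\pm$, and let $\Pi$ be the coordinatewise projection onto $\prod_jI_j$.

Write $f_\pm(z)$ for the average $\ell_1$ distance from $z$ to the members of cluster $\pm$. This is a sum of convex functions of the coordinates, with the $j$th minimized at $a_j^\pm\in I_j$. Hence $f_\pm(\Pi z)\le f_\pm(z)$. If $k$ is in cluster $\pm$, then $M_k^i$ lies in the convex hull of that cluster, so $f_\pm(M_k^i)\le w$.

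Let $z^\pm$ be the average of $\Pi M_k^i$ over cluster $\pm$. By convexity, $f_\pm(a^\pm)\le f_\pm(z^\pm)\le w$. The triangle inequality gives
$$\|z^+-z^-\|_1\ge b_i-2w\ge\tau b_i,\qquad\sum_j|I_j|=\|a^+-a^-\|_1\le b_i+4w\le3b_i.$$
At most $4s$ of the intervals are nondegenerate, so $\|\Pi z-\Pi z'\|_1\le2\|z-z'\|_*$. By (S.6) and $\varepsilon\ll w$, eventually
$$\Bigl\|\frac1K\sum_k\sigma_k^i\,\Pi M_k^1\Bigr\|_1\ge\frac{\tau b_i}2-2^{L+2}\varepsilon\ge\frac{\tau b_i}4.\tag{S.7}$$

*Step 4: One embedding for all witnesses.* We use the classical representation of $\ell_1$ distances as squared Hilbert distances. In $L^2(\{1,\dots,p\}\times\mathbb R)$, define
$$\phi_k(j,t)=\mathbf 1\{M_{kj}^1>t\}-\mathbf 1\{M_{1j}^1>t\},\qquad F_i=\frac1K\sum_k\sigma_k^i\phi_k.$$
Then $\|\phi_k\|^2=\|M_k^1-M_1^1\|_1\le2b_1$. Because $\sum_k\sigma_k^i=0$, the $j$th coordinate of the vector in (S.7) is $\int_{I_j}F_i(j,t)\,dt$. Cauchy–Schwarz gives $\tau b_i/4\le\sqrt{3b_i}\,\|F_i\|$, and so $\|F_i\|\ge\tau\sqrt{2b_1}/10$.

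Apply Grothendieck's inequality with $a_{ik}=\sigma_k^i/(LK)$, $x_i=F_i/\|F_i\|$ and $y_k=\phi_k/\sqrt{2b_1}$. This yields
$$\max_{\hat\sigma}\frac1L\sum_i\operatorname{ov}(\hat\sigma,\sigma^i)\ge\tau/20.\tag{S.8}$$

*Step 5: Passing to $\pi$.* Draw the $\sigma^i$ independently from $\pi$, and let $e_i$ be independent random signs. Symmetrization, followed by the contraction principle for the map $t\mapsto|t|$, gives
$$\mathbb E\max_{\hat\sigma}\Bigl\{\frac1L\sum_i\operatorname{ov}(\hat\sigma,\sigma^i)-\mathbb E_\pi\operatorname{ov}(\hat\sigma,\sigma)\Bigr\}\le\frac2{LK}\sum_k\mathbb E\Bigl|\sum_ie_i\sigma_k^i\Bigr|\le\frac2{\sqrt L}\le\frac\tau{40}.$$
Together with (S.8), this proves (S.5). ∎

### S.3.3 Proof of Theorem 4.2: impossibility

*Step 1: From arrays to priors.* Consider an array with independent columns, and a balanced labeling. Suppose the expected row distances are at most $\bar w\asymp s$ within clusters and at least $\rho'\bar w$ between clusters, for a fixed $\rho'>\rho$. Choose $c\in(\rho/\rho',1)$ and put $\eta=cw/\bar w$.

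The entries are bounded and $s\gg\log K$. By Hoeffding's inequality, all row distances are uniformly within $o_{\mathbb P}(s)$ of their expectations. Lemma S.4 therefore gives a prior that lies in $\Theta(w,\rho w)$ with probability $1-o(1)$. For finitely many such arrays with the same mean, we use a common family $\mathcal P$. Their data laws are then all within $o(1)$ of a single law.

*Step 2: The threshold 4.* Let $\rho<4$ and take the array (1), listing rows 1 and 2 first. The entries of these rows are independent with mean zero, and they determine all the $B_j^\pm$. Given them, the remaining entries are independent with means $\sigma_k$. Only finitely many conditional laws occur, so this is an array in the sense of Section S.2.

Exchanging $\sigma_1$ and $\sigma_2$ changes the partition but not the mean. By (2), Step 1 applies to both arrays when $4-10\delta>\rho$. The probabilities of exact recovery under the two priors thus sum to at most $1+o(1)$. Hence $\limsup\mathrm{Ex}\le1/2$.

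*Step 3: Many partitions with one mean.* Fix $m\ge1$ and put $q=4^m$. Let $U_1$ be a $4\times4$ Hadamard matrix whose first row is all ones, and let $V_1=\mathbf 1\mathbf 1^\top-2I$. Then $U_1V_1^\top/2$ is $U_1$ with its last three rows negated. Taking $m$-fold Kronecker powers gives $q\times q$ sign matrices with
$$UV^\top=2^mW,\qquad WW^\top=qI.$$
Lengthen the rows $U_a$ and $V_i$ to $s'=q\lfloor s/q\rfloor$ by repeating each entry equally often. The other $s-s'$ columns of our arrays will be zero.

Split the facilities into pairs, and assign types $a\in\{1,\dots,q\}$ to the pairs as evenly as possible. The two members of a pair of type $a$ receive means $\mu_k=\pm U_a$. For each $i\le q$, define the balanced labeling
$$\sigma_k^i=\operatorname{sign}\langle\mu_k,V_i\rangle=\pm W_{ai}.$$
The vectors $\mu_k$ and $\sigma_k^iV_i$ differ in exactly $\lambda s'/2$ coordinates, where $\lambda=1-2^{-m}$.

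Put $S_{kj}=0$ where they agree. Where they differ, independently let $S_{kj}=2/\delta$ with probability $\delta$, and $S_{kj}=0$ otherwise. The array
$$Z_{kj}^i=\sigma_k^iV_{ij}(1-S_{kj})$$
has independent entries and mean $\mu$ for every $i$. Also, $\mathbb E\sum_jS_{kj}=\lambda s'$.

Write $T=S_{kj}+S_{lj}$. Within a cluster, $|Z_{kj}^i-Z_{lj}^i|\le T$. Between clusters,
$$|Z_{kj}^i-Z_{lj}^i|=|2-T|\ge2+(1-2\delta)T,$$
because $T$ is either zero or at least $2/\delta$. The expected distances are therefore at most $2\lambda s'$ within clusters and at least $2s'+2(1-2\delta)\lambda s'$ between them. For small $\delta$, Step 1 applies whenever
$$\rho<1+\frac1\lambda=2+\frac1{2^m-1}.\tag{S.9}$$

*Step 4: The thresholds 2 and 3.* For any $\hat\sigma$, we can write $\hat\sigma^\top\sigma^i=\sum_at_aW_{ai}$, where $|t_a|\le K/q+2$ and $t_a$ does not depend on $i$. By Cauchy–Schwarz and $WW^\top=qI$,
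$$\frac1q\sum_i\operatorname{ov}(\hat\sigma,\sigma^i)\le\frac1K\Bigl(\sum_at_a^2\Bigr)^{1/2}\le2^{-m}+o(1).$$
All $q$ data laws are within $o(1)$ of one law, so (S.9) implies $\limsup\mathrm{Ov}\le2^{-m}$.

If $\rho\le2$, then (S.9) holds for every $m$, and $\mathrm{Ov}\to0$. If $2<\rho<3$, take the largest $m\ge1$ satisfying (S.9). Then $\rho-2\ge1/(2^{m+1}-1)$, so $2^{-m}\le\min\{2(\rho-2),1/2\}$. ∎

## References

Awasthi, P., Bandeira, A. S., Charikar, M., Krishnaswamy, R., Villar, S. and Ward, R. (2015). Relax, no need to round: integrality of clustering formulations. *Innovations in Theoretical Computer Science*.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*.

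Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Harshvardhan, Ghosh, A. and Mazumdar, A. (2022). An improved algorithm for clustered federated learning. arXiv:2210.11538.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

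Linial, N. and Shraibman, A. (2009). Learning complexity vs communication complexity. *Combin. Probab. Comput.* 18.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *Ann. Statist.* 45.

Yin, X., Jin, J., Sacco, S. J., Aseltine, R. H. and Chen, K. (2026). Harnessing source heterogeneity for cluster-structured transfer learning. arXiv:2606.05258.
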